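\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{The time complexity of Follow The Leader\\ in online logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to maintain the regularized maximum likelihood estimator of logistic regression along an arbitrary sequence of $n$ observations in $\R^d$, that is, to run Follow The Leader. Refitting takes time quadratic in $n$, and so does its Semi-Online Step approximation. We give a deterministic algorithm that computes every leader to any inverse polynomial accuracy in total time $n^{1+\gamma}\min(e^D,n)\,d^{\cO(1/\gamma)}$, for every $\gamma>0$. Here $D$ bounds the fitted logits and is unknown to the algorithm. Under the Strong Exponential Time Hypothesis, the factor $n\min(e^D,n)$ is optimal. Under the hyperclique hypothesis, the exponent of $d$ must diverge as $\gamma\to0$, so logistic regression has no exact analogue of recursive least squares. At the coarser accuracy needed for inference, and for bounded $D$, a randomized algorithm attains the $d^2$ cost per step of a Kalman filter, amortized and up to logarithms.
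\end{abstract}

\section{Introduction}
The Kalman recursion refits a least squares estimator after each observation in $\cO(d^2)$ operations. We ask what the same task costs in logistic regression. Arbitrary pairs $(X_t,y_t)\in\R^d\times\{-1,1\}$ arrive for $t=1,\ldots,n$. Given $p_1>0$, put
$$
\ell_t(\theta)=\log(1+e^{-y_t\theta^TX_t}),\qquad L_t(\theta)=\sum_{s=1}^t\ell_s(\theta)+\frac{\|\theta\|^2}{2p_1},\qquad \theta^*_{t+1}=\arg\min_{\theta\in\R^d}L_t(\theta).
$$
Predicting with $\theta_t^*$ is the Follow The Leader strategy (FTL). We say that an algorithm \emph{follows the leader to accuracy $\varepsilon$} if after each observation it outputs $\hat\theta_{t+1}$ such that
\begin{equation}\label{eq:acc}
L_t(\hat\theta_{t+1})-L_t(\theta^*_{t+1})\le\varepsilon,\qquad 1\le t\le n.
\end{equation}
The loss is not normalized. Thus $\varepsilon\approx1$ is the scale of likelihood ratio inference, and $\varepsilon\approx1/n$ is the scale of the effect of one observation.

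Refitting reads all the data at each step, for a total cost quadratic in $n$. The usual remedy is to compute something else. \citet{hazan2007logarithmic} and \citet{jezequel2020} follow the leader of quadratic surrogates, while \citet{foster2018} and \citet{digennaro2026} obtain better regret from mixtures, at a higher cost. The Extended Kalman Filter (EKF) of \citet{fahrmeir1992} linearizes each observation once. Recursions of this kind, and other streaming methods, are statistically accurate on i.i.d.\ data \citep{frostig2015,bercu2020,vilmarest2021}. None of these guarantees gives \eqref{eq:acc} on arbitrary data.

Our starting point is the Semi-Online Step algorithm (SOS) of \citet{vilmarest2019}. They derive it as an approximation of FTL that needs no step size and no projection, and they bound its adversarial regret in terms of a bound $D$ on the logits. SOS rebuilds its Hessian from the whole past, so it is quadratic in $n$ too. They view this cost as the price of learning the local strong convexity constant. We show that the price of following the leader is indeed governed by that constant: it is $\min(e^D,n)$ per step, up to the factors described next.

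First, a deterministic algorithm follows the leader to any inverse polynomial accuracy in time $n^{1+\gamma}\min(e^D,n)d^{\cO(1/\gamma)}$, for every $\gamma>0$. It needs no bound on $D$ and no condition on the eigenvalues of the design. When $d$ and $e^D$ are $n^{o(1)}$, all $n$ estimators are thus computed online in time $n^{1+o(1)}$. Second, for constant $\varepsilon$ and $D$, a randomized algorithm needs only $nd^2$ operations, up to logarithms. Third, we prove lower bounds under standard hypotheses of fine-grained complexity. The factor $n\min(e^D,n)$ cannot be improved by a power of $n$, so refitting is essentially optimal in the worst case. Moreover, even for $D\le6$, no recursion with cost polynomial in $d$ and $\log n$ per step reaches accuracy $n^{-1-c}$, for any $c>0$.

The closest earlier results concern more general losses. \citet{mavrothalassitis2024} minimize all prefix averages of strongly convex functions. In our normalization and for well conditioned data, their bound is of order $n^{4/3}\varepsilon^{-1/3}$ gradient evaluations, which is quadratic at $\varepsilon=n^{-2}$. \citet{lee2019} sample from successive posteriors with a number of gradient evaluations per step that is polylogarithmic in $n$, under a drift condition that they verify for random data. On the negative side, \citet{backurs2017} prove fine-grained hardness for kernel methods and neural networks, and \citet{jiang2023} for the dependence on $d$ in dynamic least squares. We know of no earlier almost linear algorithm for \eqref{eq:acc} on adversarial data in growing dimension, and of no lower bound superlinear in $n$.

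Sections \ref{sec:lts} and \ref{sec:sds} present the two algorithms. Section \ref{sec:lower} states the lower bounds, Section \ref{sec:prooflower} proves them, and Section \ref{sec:future} lists what remains open. The intermediate results are proved in the appendices.

\section{Lazy Taylor Steps algorithm}\label{sec:lts}
We write $\sigma(z)=1/(1+e^{-z})$, $\|v\|_A^2=v^TAv$ and $D_X=\max_{t\le n}\|X_t\|$. The letter $C$ denotes absolute constants. Upper bounds count arithmetic operations, including elementary functions. Finite precision is discussed at the end of Appendix \ref{app:lts}.

\subsection{Construction of the LTS algorithm}
Replacing $X_t$ by $\sqrt{p_1}X_t$ and $\theta$ by $\theta/\sqrt{p_1}$ changes neither the losses nor the logits $\theta^TX_t$. We therefore describe and analyze the Lazy Taylor Steps algorithm (LTS) for $p_1=1$. Observations with $X_t=0$ are skipped.

Each past observation has an \emph{anchor} $z_s\in\R$. For an order $q\ge1$, we approximate $\nabla L_t$ by
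\begin{equation}\label{eq:gamma}
\Gamma(\theta)=\theta+\sum_{s=1}^t\Big(\sum_{k=0}^{q-1}\frac{\sigma^{(k)}(z_s)}{k!}(\theta^TX_s-z_s)^k-\frac{1+y_s}{2}\Big)X_s .
\end{equation}
This polynomial is stored through its coefficients. The cost of evaluating it, or of changing one anchor, does not depend on $t$.

An anchor must be reset before its logit drifts too far, and we cannot afford to inspect all the logits. Instead we give each observation a weight $\omega_s$, defined recursively by
\begin{equation}\label{eq:weights}
\omega_t=\min\big(1,\|X_t\|_{A_{t-1}^{-1}}\big),\qquad A_t=A_{t-1}+\omega_t^{-1}X_tX_t^T .
\end{equation}
These are online $\ell_1$ Lewis weights \citep{woodruff2023}. The logit of observation $s$ moves by at most $\omega_s$ times the distance traveled by $\theta$ in the norm $\|\cdot\|_{A_t}$. A single counter $\mu$ records this distance, and a heap of deadlines tells which anchors are due. Each leader is then located by the ellipsoid method in a trust region of doubling radius.

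\begin{algorithm}[t]
\caption{Lazy Taylor Steps}\label{alg:lts}
\begin{enumerate}
\item {\it Initialization}: given $q$ and $K$, set $r=K^{-8/q}$, $Q=\lceil21d(d+1)\log K\rceil$, $\hat\theta_1=0$, $A_0=I/K$, $\mu=0$.
\item {\it Iteration}: for $t=1,\ldots,n$
\begin{enumerate}
\item Compute $\omega_t$ and $A_t$. Add observation $t$ to $\Gamma$, with anchor $z_t=\hat\theta_t^TX_t$ and deadline $\mu+r/\omega_t$.
\item For $R=1,2,4,\ldots$, run $Q$ iterations of the central-cut ellipsoid method, starting from $E_R=\{\theta:\|\theta-\hat\theta_t\|_{A_t}\le R\}$. If the current center $\theta$ is outside $E_R$, keep a half-space through $\theta$ that contains $E_R$. Otherwise \emph{query} $\theta$:
\begin{enumerate}
\item Add to $\mu$ the $A_t$-distance from the previous query (from $0$ for the first one).
\item For each $s$ whose deadline is smaller than $\mu$, reset $z_s=\theta^TX_s$, update $\Gamma$, and set the deadline to $\mu+r/\omega_s$.
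\item If $\|\Gamma(\theta)\|\le K^{-3}$, output $\hat\theta_{t+1}=\theta$ and end step $t$. Otherwise keep the half-space $\{\theta':\Gamma(\theta)^T(\theta'-\theta)\le0\}$.
\end{enumerate}
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{Comparison with SOS and the EKF}
The EKF outputs the root of \eqref{eq:gamma} for $q=2$, with anchors that never move. SOS also works at order two, but evaluates the curvature of every observation anew at every step. LTS raises the order so that anchors move rarely. Individual anchors appear in the incremental Newton method of \citet{rodomanov2016}. Polynomial summaries of the likelihood and high-order expansions around one fit are used by \citet{huggins2017} and \citet{giordano2019}.

The cost of LTS depends on the total variation of the fitted logits,
$$
V_n=\sum_{t=1}^nv_t,\qquad v_t=\sum_{s=1}^t|(\theta^*_{t+1}-\theta^*_t)^TX_s| .
$$
To relate it to the constants in the analysis of SOS, let
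$$
G_t=\frac{I}{p_1}+\sum_{s=1}^tX_sX_s^T,\qquad \tau_t=X_t^TG_t^{-1}X_t,\qquad \Lambda=d\log(1+np_1D_X^2).
$$
Since $\tau_t=1-\det G_{t-1}/\det G_t\le\log(\det G_t/\det G_{t-1})$, we have $\sum_{t\le n}\tau_t\le\Lambda$. Let $\kappa\ge1$ be the smallest number such that $\nabla^2L_t\succcurlyeq G_t/\kappa$ on the segment $[\theta^*_t,\theta^*_{t+1}]$ for every $t\le n$. As $\sigma'(z)\ge e^{-|z|}/4$,
$$
\kappa\le4e^D,\qquad\text{where}\quad D=\max_{1\le s\le t\le n}\max\big(|\theta_t^{*T}X_s|,|\theta_{t+1}^{*T}X_s|\big).
$$
The analysis of SOS likewise uses its bound $D$ on all past logits, along its own iterates. The next statement is the classical stability argument for FTL \citep{cesa2006}.

\begin{proposition}\label{prop:stab}
For any sequence, $V_n\le\kappa n\sqrt\Lambda$ and $\sum_{t=1}^n\ell_t(\theta_t^*)-\min L_n\le\kappa\Lambda/2$.
\end{proposition}

A few large logits do little harm to $\kappa$. In the well-specified model this gives a bound with no assumption on the trajectory.

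\begin{proposition}\label{prop:ws}
Suppose that $y_t=1$ with probability $\sigma(\theta_{\rm true}^TX_t)$ given $X_t$ and the past. The $X_t$ may depend on the past in any way, subject to deterministic bounds $\|X_t\|\le D_X$ and $|\theta_{\rm true}^TX_t|\le B$. Let $K=10+n+d+p_1D_X^2$. With probability at least $1-\alpha$,
$$
\kappa\le Ce^B(1+p_1D_X^2)\big(d\log K+\|\theta_{\rm true}\|^2/p_1+\log\alpha^{-1}\big).
$$
\end{proposition}

\subsection{The complexity bound for LTS and its proof}
\begin{theorem}\label{th:lts}
Let $q\ge1$ and $K\ge10+n+d+p_1D_X^2$. On any sequence, LTS follows the leader to accuracy $K^{-5}$ using at most
$$
Cd^4(q+\log K)^4\binom{d+q}{q}\min\big(K^{8/q}(n+V_n),\,n^2\big)
$$
operations. Moreover $\sum_{t=1}^n(\ell_t(\hat\theta_t)-\ell_t(\theta))\le\kappa\Lambda/2+\|\theta\|^2/(2p_1)+1$ for every $\theta\in\R^d$.
\end{theorem}

\begin{proof}
We take $p_1=1$. Then $\|X_s\|\le\sqrt K$ and $I\preccurlyeq\nabla^2L_t\preccurlyeq K^2I$. We use the following properties of the weights.

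\begin{lemma}\label{lem:weights}
We have $\sum_{t\le n}\omega_t\le8d\log K$. For $s\le t\le n$ and $v\in\R^d$,
$$
|v^TX_s|\le\omega_s\|v\|_{A_t},\qquad \|v\|_{A_t}\le\frac{\|v\|}{\sqrt K}+\sum_{i=1}^t|v^TX_i|\le K^2\|v\| .
$$
\end{lemma}

\emph{Accuracy.} On the strip $|\mathrm{Im}\,z|\le\pi/2$ we have $\mathrm{Re}\,e^{-z}\ge0$, so $|\sigma|\le1$ there. Cauchy's estimate gives $|\sigma^{(k)}|\le k!$ on $\R$. By Lemma \ref{lem:weights} and the deadlines, $|\theta^TX_s-z_s|\le r$ for all $s\le t$ whenever $\Gamma(\theta)$ is evaluated. Hence
\begin{equation}\label{eq:oracle}
\|\Gamma(\theta)-\nabla L_t(\theta)\|\le nr^q\sqrt K\le K^{-6}.
\end{equation}
At an output, $\|\nabla L_t(\hat\theta_{t+1})\|\le2K^{-3}$. Strong convexity gives \eqref{eq:acc} with $\varepsilon=2K^{-6}$, and $\|\hat\theta_{t+1}-\theta^*_{t+1}\|\le2K^{-3}$. The cumulative losses of LTS and FTL thus differ by at most $2nK^{-5/2}\le1$, and the regret bound follows from Proposition \ref{prop:stab}.

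\emph{Termination.} Let $\mathcal B$ be the Euclidean ball of radius $K^{-6}$ around $\theta^*_{t+1}$. Consider a query $\theta$ that does not end step $t$, and let $g=\nabla L_t(\theta)$, so that $\|g\|\ge K^{-3}/2$. Strong convexity gives $\|\theta-\theta^*_{t+1}\|\le\|g\|$, and smoothness gives $g^T(\theta-\theta^*_{t+1})\ge\|g\|^2/K^2$. By \eqref{eq:oracle}, every $\theta'\in\mathcal B$ satisfies
$$
\Gamma(\theta)^T(\theta-\theta')\ge\|g\|\big(\|g\|K^{-2}-3K^{-6}\big)>0 .
$$
No query therefore cuts off a point of $\mathcal B$.

Next, $\|\theta^*_{t+1}-\theta^*_t\|\le\|\nabla L_t(\theta_t^*)\|=\|\nabla\ell_t(\theta_t^*)\|\le\sqrt K$. Hence $v_t\le K^2$, and Lemma \ref{lem:weights} gives $\|\theta^*_{t+1}-\theta^*_t\|_{A_t}\le1+v_t$. It also gives $\|\hat\theta_t-\theta_t^*\|_{A_t}\le2/K$. So $\mathcal B\subset E_R$ as soon as $R\ge v_t+2$. The first such power of two satisfies $R\le2(v_t+2)\le K^3$. For this $R$, the set $E_R$ lies in a Euclidean ball of radius $K^4$, and its volume is at most $K^{10d}$ times that of $\mathcal B$. A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$, at cost $\cO(d^2)$ \citep{gls1988}. After $Q$ cuts the ellipsoid could not contain $\mathcal B$. Step $t$ thus ends at this radius or earlier.

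\emph{Cost.} There are at most $nQ(1+3\log_2K)$ ellipsoid iterations in all. A query in the run of radius $R$ adds at most $2R$ to $\mu$, because the previous query is also in $E_R$. Step $t$ therefore adds at most $8Q(v_t+2)$, and the final value of $\mu$ is at most $8Q(V_n+2n)$. Anchor $s$ is reset at most $\omega_s\mu/r$ times, and at most once per query. By Lemma \ref{lem:weights}, the total number of insertions, iterations and resets is at most
$$
Cd^3(\log K)^2\min\big((n+V_n)/r,\,n^2\big).
$$
Each costs $\cO\big(q^2+d\binom{d+q}{q}+\log n\big)$. The three terms pay for the Taylor coefficients, obtained from $\sigma'=\sigma(1-\sigma)$, for the expansion or evaluation in the monomial basis, and for the heap.
\end{proof}

If $K$ is not known in advance, we double it and replay the data whenever it becomes too small. This multiplies the cost by $\cO(\log K)$. Since $\binom{d+q}{q}\le\min((d+1)^q,(q+1)^d)$, Proposition \ref{prop:stab} gives the following bounds. They correspond to $q$ of order $1/\gamma$, $\sqrt{\log K/\log(d+1)}$ and $\log K$.

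\begin{corollary}\label{cor:lts}
Suppose that $d$, $p_1D_X^2$ and $1/\varepsilon$ are at most a fixed power of $n$. Depending on the choice of $q$, LTS follows the leader to accuracy $\varepsilon$ in $n\min(\kappa,n)$ operations multiplied by any one of
$$
n^{\gamma}(d+1)^{\cO(1/\gamma)}\ \ \text{for fixed }\gamma\in(0,1],\qquad d^6e^{\cO(\sqrt{\log n\log(d+1)})},\qquad(\log n)^{\cO(d)} .
$$
\end{corollary}

\section{Sampled Dyadic Steps algorithm}\label{sec:sds}
The overhead in Corollary \ref{cor:lts} is not polynomial in $d$ and $\log n$. Theorem \ref{th:clique} will show that this is unavoidable at high accuracy. At constant accuracy, sampling removes it.

\subsection{Construction of the SDS algorithm}
The Sampled Dyadic Steps algorithm (SDS) makes gradient \emph{moves} of fixed length $\delta$ in the metric $G_t$, which dominates the Hessian as in \citet{bohning1988}. Let $\theta^{(i)}$ be the iterate after $i$ moves. Let $i_s$ be the number of moves made before observation $s$ arrives, so that $\hat\theta_s=\theta^{(i_s)}$. Whenever $\theta^{(i)}$ is the current iterate at step $t$,
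\begin{equation}\label{eq:decomp}
\nabla L_t(\theta^{(i)})=\frac{\theta^{(i)}}{p_1}+\sum_{s=1}^t\nabla\ell_s(\hat\theta_s)+S_i,\qquad S_i=\sum_{s:\,i_s<i}\big(\sigma(X_s^T\theta^{(i)})-\sigma(X_s^T\theta^{(i_s)})\big)X_s .
\end{equation}
Only $S_i$ is expensive. If move $i$ is made at step $t$ and $2^j$ is the largest power of two dividing $i$, then
\begin{equation}\label{eq:incr}
S_i-S_{i-2^j}=\sum_{s=1}^tc_sX_s,\qquad c_s=\sigma(X_s^T\theta^{(i)})-\sigma\big(X_s^T\theta^{(\max(i-2^j,\,i_s))}\big).
\end{equation}
We estimate this increment by sampling proportionally to the online leverage scores $\tau_s$ \citep{cohen2016}. Estimating differences of gradients is the idea of \citet{nguyen2017}. Dyadic schemes of this kind appear in \citet{arora2023} and \citet{carmon2024}, and the selection among averages is that of \citet{nemirovski1983}.

\begin{algorithm}[t]
\caption{Sampled Dyadic Steps}\label{alg:sds}
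\begin{enumerate}
\item {\it Initialization}: given $\delta>0$ and $\alpha\in(0,1)$, set $i=0$, $\hat\theta_1=\theta^{(0)}=0$, $\hat S_0=0$.
\item {\it Iteration}: for $t=1,2,\ldots$
\begin{enumerate}
\item Update $G_t^{-1}$, $T_t=\sum_{s\le t}\tau_s$ and $\sum_{s\le t}\nabla\ell_s(\hat\theta_s)$. Let $\hat g$ denote the current value of \eqref{eq:decomp} with $\hat S_i$ in place of $S_i$.
\item While $\|\hat g\|_{G_t^{-1}}>2\delta$:
\begin{enumerate}
\item Set $\theta^{(i+1)}=\theta^{(i)}-\delta G_t^{-1}\hat g/\|\hat g\|_{G_t^{-1}}$ and increase $i$ by one. Let $2^j$ be the largest power of two dividing $i$, and $m=\lceil9T_t4^j(j+1)^4\rceil$.
\item If $m\ge t$, let $Y$ be the exact value of \eqref{eq:incr}. Otherwise form $\lceil8\log(2i^2/\alpha)\rceil$ averages, each of $m$ fresh draws of $T_tc_sX_s/\tau_s$, where $s$ has probability $\tau_s/T_t$. Let $Y$ be the average around which the smallest $G_t^{-1}$-ball contains more than half of them.
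\item Set $\hat S_i=\hat S_{i-2^j}+Y$.
\end{enumerate}
\item Output $\hat\theta_{t+1}=\theta^{(i)}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{The complexity bound for SDS and its proof}
\begin{theorem}\label{th:sds}
The following holds with probability at least $1-\alpha$, even if the data are chosen by an adversary who sees the past random draws. For all $t$ we have $\|\nabla L_t(\hat\theta_{t+1})\|_{G_t^{-1}}\le3\delta$. If $p_1D_X^2\le n/d$ and $\sqrt{d/n}\le\delta\le1/(6\kappa)$, then SDS follows the leader to accuracy $18\kappa\delta^2$ using $\tO(\kappa nd^2/\delta)$ operations, where $\tO$ hides a power of $\log(n/\alpha)$.
\end{theorem}

For instance, take $\delta=1/\log n$ and suppose that $\kappa$ is bounded. The accuracy then tends to zero and the amortized cost is $\tO(d^2)$, without knowledge of $\kappa$.

\begin{proof}
We use two lemmas, proved in Appendix \ref{app:sds}.

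\begin{lemma}\label{lem:sample}
With probability at least $1-\alpha$, every $\hat g$ used by SDS satisfies $\|\hat g-\nabla L_t(\theta^{(i)})\|_{G_t^{-1}}\le\delta$.
\end{lemma}

\begin{lemma}\label{lem:close}
If $t\le n$ and $\|\nabla L_t(\theta)\|_{G_t^{-1}}\le x\le1/(2\kappa)$, then $\|\theta-\theta^*_{t+1}\|_{G_t}\le2\kappa x$ and $L_t(\theta)-\min L_t\le2\kappa x^2$.
\end{lemma}

We work on the event of Lemma \ref{lem:sample}. Since $\nabla^2L_t\preccurlyeq G_t$, each move decreases $L_t$ by at least $\delta(\|\hat g\|_{G_t^{-1}}-\delta)-\delta^2/2\ge\delta^2/2$. Every step therefore ends. The stopping rule and Lemma \ref{lem:close} give the claims on accuracy.

The total number $J$ of moves is controlled by the regret. Indeed,
$$
\frac{J\delta^2}{2}\le\sum_{t=1}^n\big(L_t(\hat\theta_t)-L_t(\hat\theta_{t+1})\big)=\sum_{t=1}^n\ell_t(\hat\theta_t)-L_n(\hat\theta_{n+1})\le\frac{\kappa\Lambda}{2}+6\kappa\delta\sum_{t=1}^n\|X_t\|_{G_{t-1}^{-1}} .
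$$
The last inequality uses Proposition \ref{prop:stab}, the bound $|\ell_t(\hat\theta_t)-\ell_t(\theta^*_t)|\le|(\hat\theta_t-\theta^*_t)^TX_t|$ and Lemma \ref{lem:close}. Now $\|X_t\|^2_{G_{t-1}^{-1}}=\tau_t/(1-\tau_t)$. This is at most $2\tau_t$, except at no more than $2\Lambda$ steps, where it is at most $p_1D_X^2\le n/d$. The last sum is thus at most $\sqrt{2n\Lambda}+2\Lambda\sqrt{n/d}$. As $\delta\ge\sqrt{d/n}$, we get $J=\tO(\kappa\sqrt{nd}/\delta)$.

At most $J/2^j$ moves have a given value of $j$. Each of them costs $\tO(d^2+d\min(m,n))$, since an index is drawn by binary search in $(T_s)_{s\le t}$. Moreover $\min(m,n)\le\sqrt{mn}=\tO(2^j\sqrt{nd})$. Summing over $j\le\log_2J$, the moves cost $\tO(Jd\sqrt{nd})=\tO(\kappa nd^2/\delta)$. The remaining updates cost $\cO(nd^2)$ by the Sherman--Morrison formula.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Discussion on the assumptions}
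We rely on two standard hypotheses about randomized word-RAM algorithms. The first is the Strong Exponential Time Hypothesis.

\begin{assumption}\label{ass:seth}
For every $\gamma>0$ there is $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $\cO(2^{(1-\gamma)\nu})$.
\end{assumption}

We use it through the Orthogonal Vectors problem: given two lists of $N$ Boolean vectors, decide whether some vector of the first is orthogonal to some vector of the second. Under Assumption \ref{ass:seth}, for every $\gamma>0$ there is $C_\gamma$ such that this problem cannot be solved in time $\cO(N^{2-\gamma})$ in dimension $C_\gamma\log_2N$ \citep{ipz2001,williams2005}.

The second is the hyperclique hypothesis \citep{lincoln2018}. A clique of a $3$-uniform hypergraph is a set of vertices all of whose triples are edges.

\begin{assumption}\label{ass:clique}
For every $k\ge4$ and $\gamma>0$, one cannot decide in time $\cO(\nu^{k-\gamma})$ whether a $3$-uniform hypergraph on $\nu$ vertices has a clique of size $k$.
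\end{assumption}

The lower bounds hold even if the future is known. For $0<c\le2$, a \emph{$c$-solver} is a randomized algorithm that receives the whole sequence, with $p_1=1$, $D_X\le3$ and entries of $\cO(\log n)$ bits. With probability at least $2/3$, it must output points satisfying \eqref{eq:acc} with $\varepsilon=n^{-1-c}$. It is required to be correct and fast only on the stated class of sequences.

\subsection{Lower bounds in the curvature and in the dimension}
\begin{theorem}\label{th:seth}
Let Assumption \ref{ass:seth} hold, and let $\rho\in(0,1]$ and $\gamma,\lambda>0$. No $2$-solver runs in time $\cO(n^{1+\rho-\gamma}d^\lambda)$ on the sequences with $e^D\le n^\rho$.
\end{theorem}

Together with Corollary \ref{cor:lts}, this identifies the optimal exponent of $n$ among algorithms polynomial in $d$. It equals $1+\rho$, online or offline, at every accuracy $n^{-a}$ with $a\ge3$. By Proposition \ref{prop:stab}, the linear dependence on $V_n$ in Theorem \ref{th:lts} is optimal in the same sense.

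\begin{theorem}\label{th:clique}
Let Assumption \ref{ass:clique} hold, let $\gamma>0$ and let $\lambda\ge1$ be an integer. If a $c$-solver runs in time $\cO(n^{1+\gamma}d^\lambda)$ on the sequences with $D\le6$, then $\lambda\ge\sqrt{c/\gamma}/100$. In particular, no $c$-solver runs in time $n^{1+o(1)}d^{\cO(1)}$ on these sequences.
\end{theorem}

\section{Proofs of Theorems \ref{th:seth} and \ref{th:clique}}\label{sec:prooflower}
We first use a solver to evaluate a sum of $N$ sigmoids at many prescribed points. We then use such sums to count orthogonal pairs. Both lemmas are proved in Appendix \ref{app:lower}. From now on $\tO$ hides powers of $\log N$.

\subsection{Steering the leader}
An observation that is misclassified with logit $D_0$ has gradient of order one, but curvature of order $e^{-D_0}$. With $N$ such observations we can drive the leader along a path of length about $e^{D_0}$. At each point of the path, the optimality condition reveals the gradient of the rest of the loss.

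\begin{lemma}\label{lem:steer}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $D_0\ge1$, $H=e^{D_0}$ and $0<r\le1$. Let $a_1,\ldots,a_N,u_1,\ldots,u_m\in\R^d$ satisfy $\|a_s\|_1\le1$ and $\|u_j\|_\infty\le r$. Suppose that
\begin{equation}\label{eq:cond}
D_0H\le N,\qquad md^2\le N,\qquad mrd^3\le H .
\end{equation}
Then, with probability at least $1-N^{-2}$, the $m$ values
$$
f(u_j)=\sum_{s=1}^N\sigma(-D_0-a_s^Tu_j)
$$
can be computed within $dN^{-c/2}$, using time $\tO(Nd^4+m^2d^5)$ and $\cO(\log^2N)$ calls to a $c$-solver. The calls are in dimension $d+1$ and satisfy $N\le n=\tO(Nd^3)$ and $D\le D_0+5$.
\end{lemma}

\subsection{Counting with sigmoids}
\begin{lemma}\label{lem:count}
For every integer $P\ge1$ there is $\eta_P\in(0,1)$ with the following property. Let $0<\eta\le\eta_P$, and let $D_0=1$ or $D_0\ge1/\eta_P$. Any integers $N_0,\ldots,N_P$ can be recovered, by solving a linear system and rounding, from approximations within $\eta_P\eta^Pe^{-D_0}$ of
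$$
\sum_{k=0}^PN_k\,\sigma(-D_0-\eta ik),\qquad i=0,\ldots,P .
$$
\end{lemma}

We combine the two lemmas as follows. Let $\mathsf a_1,\ldots,\mathsf a_N\in\{0,1\}^d$ have at most $w$ ones each. Consider $m/(P+1)$ test vectors $\mathsf b\in\{0,1\}^d$ such that $\mathsf a_s^T\mathsf b\le P$ for all $s$. We apply Lemma \ref{lem:steer} to $a_s=\mathsf a_s/w$ and to the points $u=ir\mathsf b/P$ for $0\le i\le P$. The values $f(u)$ are the sums of Lemma \ref{lem:count}, with $\eta=r/(Pw)$ and $N_k=\#\{s:\mathsf a_s^T\mathsf b=k\}$. So we learn for each $\mathsf b$ whether some $\mathsf a_s$ is orthogonal to it, provided that $D_0$ is as in Lemma \ref{lem:count}, that \eqref{eq:cond} holds, and that
\begin{equation}\label{eq:cond2}
\eta\le\eta_P,\qquad dN^{-c/2}\le\eta_P\eta^P/H .
\end{equation}

\subsection{Proof of Theorem \ref{th:seth}}
Suppose that such a solver exists. After decreasing $\rho$ slightly and then $\gamma$, we may assume that $\rho<1$ and $\gamma\le\min(\rho,1-\rho)$. Take an Orthogonal Vectors instance in dimension $C'\log_2N$, where $C'$ is any constant. Split its coordinates into $P$ blocks of nearly equal size, for a large constant $P$.

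We introduce one new coordinate for each pair made of a block and a Boolean pattern on that block. A vector of the first list is encoded by $\mathsf a$, which marks its own pattern in each block. A vector of the second list is encoded by $\mathsf b$, which marks all the patterns that are not orthogonal to it. Then $\mathsf a^T\mathsf b\le P$ counts the blocks on which the two vectors meet. We have $w=P$ and $d=\Theta(N^{C'/P})$.

Set $r=\eta_P$ and $H=e^{-5}N^\rho$. Split the second list into groups of $\lfloor H/((P+1)d^3)\rfloor$ vectors. If $P$ is large enough, \eqref{eq:cond} and \eqref{eq:cond2} hold with $c=2$ for all large $N$. Every call satisfies $e^D\le N^\rho\le n^\rho$. There are $\cO(N^{1-\rho}d^3)$ groups, so the total time is
$$
\tO\Big(N^{1-\rho}d^3\big((Nd^3)^{1+\rho-\gamma}d^\lambda+Nd^4+N^{2\rho}\big)\Big)=\tO(N^{2-\gamma}d^{\lambda+9}).
$$
For $P$ large this is $\cO(N^{2-\gamma/2})$. As $C'$ is arbitrary, Assumption \ref{ass:seth} fails. \qed

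\subsection{Proof of Theorem \ref{th:clique}}
We may assume $\gamma\le1$. Put $k_2=4\lambda+26$, $k_1=\lceil4k_2^3/c\rceil$ and $P=\binom{k_2}{2}$. We look for a clique of size $k_1+k_2$ in a hypergraph with $\nu$ vertices. The coordinates are the $d=\binom\nu2$ pairs of vertices, and $w=d$.

For each of the $N=\nu^{k_1}$ tuples $U$ of $k_1$ vertices, set $\mathsf a_U(\{i,j\})=0$ if $U\cup\{i,j\}$ is a clique of $k_1+2$ distinct vertices, and $\mathsf a_U(\{i,j\})=1$ otherwise. For each clique $W$ of size $k_2$, let $\mathsf b_W$ mark the $P$ pairs contained in $W$. A triple of $U\cup W$ either lies in $W$ or has at most two vertices in $W$. Hence $\mathsf a_U^T\mathsf b_W=0$ exactly when $U\cup W$ is a clique of size $k_1+k_2$.

Pad the list of tests so that $m=(P+1)\nu^{k_2}$, and take $D_0=1$ and $r=1/(md^3)$. Then \eqref{eq:cond} holds for large $\nu$, and every call has $D\le6$. Moreover $\eta$ is of order $\nu^{-k_2-8}$, and
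$$
ck_1/2\ge2k_2^3>P(k_2+8)+2 ,
$$
so \eqref{eq:cond2} holds too. The total time is
$$
\tO\big((Nd^3)^{1+\gamma}d^\lambda+Nd^4+m^2d^5\big)=\tO\big(\nu^{k_1+\gamma k_1+12+2\lambda}\big).
$$
Since $12+2\lambda=k_2/2-1$, Assumption \ref{ass:clique} forces $\gamma k_1>k_2/2$. Using $k_1\le5k_2^3/c$ and $k_2\le30\lambda$, we obtain $\gamma>c/(9000\lambda^2)$. \qed

\section{Conclusion and future work}\label{sec:future}
With bounded logits, the quadratic cost of SOS is unnecessary: FTL itself runs in time $n^{1+\gamma}d^{\cO(1/\gamma)}$. Its regret constant is linear in $e^D$, which is the dependence that \citet{vilmarest2019} expected for SOS. The cost per step grows in proportion to $e^D$ until refitting becomes as cheap, and under Assumption \ref{ass:seth} this growth cannot be avoided.

Two gaps remain. The best exponent of $d$ at cost $n^{1+\gamma}$ lies between the orders $\gamma^{-1/2}$ and $\gamma^{-1}$. For bounded $D$, a cost per step polynomial in $d$ and $\log n$ is possible at constant accuracy and conditionally impossible at accuracy $n^{-1-c}$, and we do not know where the transition occurs. Finally, both algorithms store the data, and LTS is designed for its analysis. A version with Newton steps and a small order $q$ would deserve a numerical study.

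\appendix

\section{Details for Section \ref{sec:lts}}\label{app:lts}
\begin{proof}[Proof of Proposition \ref{prop:stab}]
Let $\Delta=\theta^*_{t+1}-\theta^*_t$ and $g=\nabla L_t(\theta_t^*)=\nabla\ell_t(\theta_t^*)$, so that $\|g\|_{G_t^{-1}}\le\sqrt{\tau_t}$. Integrating the Hessian along the segment gives $\|\Delta\|^2_{G_t}/\kappa\le-g^T\Delta$. Thus $\|\Delta\|_{G_t}\le\kappa\sqrt{\tau_t}$ and $v_t\le\sqrt t\|\Delta\|_{G_t}\le\kappa\sqrt{n\tau_t}$. The Cauchy--Schwarz inequality gives the first claim. Similarly,
$$
L_t(\theta_t^*)-L_t(\theta^*_{t+1})\le-g^T\Delta-\frac{\|\Delta\|_{G_t}^2}{2\kappa}\le\frac{\kappa\tau_t}{2},
$$
and the left-hand sides add up to $\sum_t\ell_t(\theta_t^*)-\min L_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ws}]
We use the standard Hellinger argument, as in \citet{zhang2006}. Since $L_t(0)\le n$, all leaders have norm at most $\sqrt{2p_1n}$. This ball has a $1/(nD_X)$-net with at most $K^{3d}$ points. For $\theta$ in the net, let
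$$
h_s(\theta)=\frac12\sum_{y=\pm1}\Big(\sqrt{\sigma(y\theta^TX_s)}-\sqrt{\sigma(y\theta_{\rm true}^TX_s)}\Big)^2 .
$$
Given $X_s$ and the past, $e^{(\ell_s(\theta_{\rm true})-\ell_s(\theta))/2}$ has mean $1-h_s(\theta)\le e^{-h_s(\theta)}$. By Ville's inequality and a union bound, with probability at least $1-\alpha$,
$$
\sum_{s\le t}h_s(\theta)\le\frac12\sum_{s\le t}\big(\ell_s(\theta)-\ell_s(\theta_{\rm true})\big)+3d\log K+\log\alpha^{-1}
$$
for all $t\le n$ and all $\theta$ in the net. Take for $\theta$ the point closest to $\theta^*_{t+1}$. The sum on the right is then at most $1+\|\theta_{\rm true}\|^2/(2p_1)$. If $|\theta_{t+1}^{*T}X_s|>B+2$, then $|\theta^TX_s|\ge B+1$ and
$$
h_s(\theta)\ge\tfrac12\big(\sqrt{\sigma(-B)}-\sqrt{\sigma(-B-1)}\big)^2\ge e^{-B}/60 .
$$
Apply this at times $t-1$ and $t$, and count the index $s=t$ as exceptional. Apart from at most $k=Ce^B(d\log K+\|\theta_{\rm true}\|^2/p_1+\log\alpha^{-1})$ indices $s\le t$, the logits are bounded by $B+2$ on the whole segment $[\theta_t^*,\theta^*_{t+1}]$. The exceptional indices contribute at most $kD_X^2I$ to $G_t$. Hence $\kappa\le\max(4e^{B+2},1+kp_1D_X^2)$.
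\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
If $\omega_s<1$, then $|v^TX_s|\le\omega_s\|v\|_{A_{s-1}}\le\omega_s\|v\|_{A_t}$. If $\omega_s=1$, the same bound follows from $X_sX_s^T\preccurlyeq A_t$. Consequently
$$
\|v\|_{A_t}^2=\frac{\|v\|^2}{K}+\sum_{i\le t}\frac{(v^TX_i)^2}{\omega_i}\le\|v\|_{A_t}\Big(\frac{\|v\|}{\sqrt K}+\sum_{i\le t}|v^TX_i|\Big),
$$
and the last factor is at most $(1+n\sqrt K)\|v\|\le K^2\|v\|$. In particular $\det A_n/\det A_0\le K^{5d}$. Finally,
$$
\det A_t/\det A_{t-1}=1+\|X_t\|^2_{A_{t-1}^{-1}}/\omega_t\ge1+\omega_t\ge2^{\omega_t},
$$
so $\sum_t\omega_t\le5d\log_2K\le8d\log K$.
\end{proof}

\paragraph{Finite precision.} For $p_1=1$ and inputs of $\cO(\log K)$ bits, LTS runs in the model of Section \ref{sec:lower} after three changes. First, we take $K$ to be a power of two and round $\omega_t$ up to a power of two. Then $A_t$ is exact, and Lemma \ref{lem:weights} holds with the bound on $\sum_t\omega_t$ multiplied by four. The increments of $\mu$ may be rounded up to integers, and $r$ down to a power of two. Second, we round the contribution of each observation to $\Gamma$, and later subtract the same rounded numbers, so errors do not accumulate. Queries have norm $K^{\cO(1)}$, so $\cO(q\log K)$ bits preserve \eqref{eq:oracle}. Third, we use the rounded ellipsoid method of \citet[Section 3.2]{gls1988}. These changes multiply the cost by a fixed polynomial in $d$, $q$ and $\log K$.

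\section{Details for the proof of Theorem \ref{th:sds}}\label{app:sds}
\begin{proof}[Proof of Lemma \ref{lem:sample}]
Fix a move $i$, and condition on everything that precedes its random draws. Each move changes the vector of logits of the observations then present by at most $\delta$ in Euclidean norm. Since $\sigma'\le1/4$, the triangle inequality over the last $2^j$ moves gives $\sum_sc_s^2\le4^j\delta^2/16$ in \eqref{eq:incr}.

One draw is unbiased for \eqref{eq:incr}. As $\|X_s\|^2_{G_t^{-1}}\le\tau_s$, its squared $G_t^{-1}$-norm has mean at most $T_t\sum_sc_s^2$. Put $x=\delta/(6(j+1)^2)$. By the choice of $m$, an average has mean squared error at most $x^2/4$. It is therefore within $x$ of \eqref{eq:incr} with probability at least $3/4$.

By Hoeffding's inequality, more than half of the averages have this property, except with probability $\alpha/(2i^2)$. In that case the ball selected by the algorithm has radius at most $2x$ and contains one of these averages. So $Y$ has error at most $3x=\delta/(2(j+1)^2)$.

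With probability at least $1-\alpha$ this holds for all moves. The vector $\hat S_i$ is a sum of one estimate for each nonzero binary digit of $i$, with distinct values of $j$. The norms $\|\cdot\|_{G_t^{-1}}$ are nonincreasing in $t$. The error of $\hat S_i$ is thus at most $\sum_{j\ge0}\delta/(2(j+1)^2)\le\delta$ whenever it is used.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
Let $\Delta=\theta-\theta^*_{t+1}$ and $R=\|\Delta\|_{G_t}$, so that $|\Delta^TX_s|\le R$ for $s\le t$. From $\sigma'(z+z')\ge e^{-|z'|}\sigma'(z)$ we get $\nabla^2L_t(\theta^*_{t+1}+u\Delta)\succcurlyeq e^{-uR}G_t/\kappa$ for $u\in[0,1]$. Integrating over $u$,
$$
xR\ge\nabla L_t(\theta)^T\Delta\ge R(1-e^{-R})/\kappa .
$$
Thus $1-e^{-R}\le\kappa x\le1/2$, which gives $R\le2\kappa x$. By convexity, $L_t(\theta)-\min L_t\le xR$.
\end{proof}

\section{Details for the proofs of Theorems \ref{th:seth} and \ref{th:clique}}\label{app:lower}
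\begin{proof}[Proof of Lemma \ref{lem:steer}]
Write $\theta=(\theta_0,u)\in\R\times\R^d$. Let $h=\lceil N/H\rceil$, so that $D_0\le h\le2N/H\le N$. The constants $C$ below do not depend on $d_0$. All numbers are computed with $\cO(\log N)$ bits, enough to perturb the gradients below by at most $N^{-2}$.

Join $0,u_1,\ldots,u_m$ by segments and cut each segment into $2d^2$ equal parts. After renaming, we have a path $u_0=0,u_1,\ldots,u_M$ through all the given points, with
$$
M=2md^2,\qquad\|u_j\|_\infty\le r,\qquad\|u_j-u_{j-1}\|_1\le r/d .
$$
Let $\bar\theta_j=(D_0,u_j)$, and let $\mathcal U_j$ be the Euclidean unit ball around it.

The \emph{data observations} are the vectors $(1,a_s)$ with label $+1$. If $F$ is their total loss, then $f(u_j)=-\partial_{\theta_0}F(\bar\theta_j)$. We compute $g_0=\nabla F(\bar\theta_0)$ directly, and note that $\|g_0\|_1\le2h$. Since $\sigma'(z)\le e^{-z}$, every $\nabla F(\bar\theta_j)$ lies in the Euclidean ball $\mathcal G$ of radius $4hr$ around $g_0$. For the same reason $\nabla^2F\preccurlyeq ChI$ on each $\mathcal U_j$. Given guesses $g_1,\ldots,g_M\in\mathcal G$ for these gradients, we build a sequence whose leaders yield better guesses.

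\emph{The sequence.} It starts with $\lceil d^2hD_0^2\rceil$ triples of observations with vector $(\log2/D_0,0)$ and labels $-1,+1,+1$. Next, for each basis vector $e_i$ of $\R^d$, come $d^2h$ pairs with vector $(0,e_i)$ and labels $+1,-1$. We call all these the \emph{pins}. Their total loss has zero gradient at $\bar\theta_0$. On each $\mathcal U_j$ their logits are bounded by $2\log2$ and $2$ respectively, so their total Hessian is at least $d^2hI/5$.

The data observations follow, and then batches $j=0,\ldots,M$. Let $T$ denote the penalty $\|\theta\|^2/2$ plus the losses of all observations so far, other than the data observations. At the start of batch $j$, put
$$
(\beta_0,\beta')=\beta=\nabla T(\bar\theta_j)+g_j,\qquad k_j=\lceil2\|\beta\|_1\rceil+1,\qquad \xi=-\frac{\beta'}{k_j\sigma(D_0)},
$$
so that $\|\xi\|_1\le1$. We insert $k_j$ \emph{tilts}, with vector $(1-\xi^Tu_j/D_0,\,\xi)$ and label $-1$. Their logit at $\bar\theta_j$ is $D_0$, so their gradient cancels $\beta'$. The first coordinate of $\nabla T(\bar\theta_j)+g_j$ becomes some $\beta_1$ with $|\beta_1|\le3k_j$.

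We then insert $k_j'=\lceil12k_jD_0\rceil$ observations with vector $(x/D_0,0)$ and label $+1$, where $x\in[-1,1]$ solves $x\sigma(-x)=\beta_1D_0/k_j'$. The right-hand side lies in $[-1/4,1/4]$, so a solution exists and is found by bisection. Let $T_j$ be the function $T$ at the end of the batch. Up to rounding,
\begin{equation}\label{eq:balance}
\nabla T_j(\bar\theta_j)+g_j=0 .
\end{equation}
All vectors of the sequence have Euclidean norm at most $\sqrt5$ and $\ell_1$ norm at most $3$.

\emph{Its length.} For $j=0$ we have $\|\beta\|_1\le D_0+2h$, so $k_0\le8h$. We show by induction that $k_j\le2dhr+4$ for $j\ge1$. As long as this holds, \eqref{eq:cond} bounds the number of tilts by
$$
8h+2md^2(2dhr+4)\le24N .
$$
By \eqref{eq:balance}, at the start of batch $j$ we have, up to rounding,
$$
\beta=\nabla T_{j-1}(\bar\theta_j)-\nabla T_{j-1}(\bar\theta_{j-1})+g_j-g_{j-1} .
$$
We bound the contributions in $\ell_1$ norm. Vectors supported on the first coordinate contribute nothing, since $\theta_0$ is constant along the path. The penalty contributes at most $r/d$, and the pairs at most $dhr/2$. The logit of a tilt stays above $D_0-2$ and moves by at most $r/d$. The tilts thus contribute at most $24N\cdot3e^2r/(Hd)\le Chr/d$. Finally $\|g_j-g_{j-1}\|_1\le8\sqrt{d+1}\,hr$. For $d_0$ large we get $\|\beta\|_1\le dhr+1$, which closes the induction. As $D_0\le\log N$, the length satisfies $N\le n\le CNd^3\log^2N$.

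\emph{Its leaders.} While the pins are inserted, the coordinates decouple. For the triples, the positive labels are at most twice as many as the negative ones, so the logit is at most $\log2$. The negative labels exceed the positive ones by at most one, so $\theta_0\ge-1/2$ by strong convexity. For the pairs, the same argument bounds each logit by $1/2$ in absolute value.

After the pins, the total loss is $d^2h/5$-strongly convex on each $\mathcal U_j$. Until batch $0$ starts, its gradient at $\bar\theta_0$ has norm at most $3h$. During batch $j$, its gradient at $\bar\theta_j$ has norm at most $\|\beta\|+8hr+6k_j\le Cdh$. For $d_0$ large these norms are smaller than $d^2h/5$. The leader therefore stays in $\mathcal U_0$, and then in $\mathcal U_j$ during batch $j$. On all these balls, every vector of the sequence has logit at most $D_0+2+\sqrt5$ in absolute value. Hence $D\le D_0+5$.

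\emph{Improving the guesses.} Let $\vartheta_j$ be the leader at the end of batch $j$, so that $\nabla F(\vartheta_j)=-\nabla T_j(\vartheta_j)$. Write $E_j=\|g_j-\nabla F(\bar\theta_j)\|$. By \eqref{eq:balance} and strong convexity, $\|\vartheta_j-\bar\theta_j\|\le5(E_j+N^{-2})/(d^2h)$. Since $\nabla^2F\preccurlyeq ChI$ on $\mathcal U_j$, for $d_0$ large,
$$
\|\nabla F(\vartheta_j)-\nabla F(\bar\theta_j)\|\le(E_j+N^{-2})/2 .
$$
Let $\hat\vartheta_j$ be the corresponding output of a successful run of the solver. As $F$ is convex, the Bregman divergence of $T_j$ from $\vartheta_j$ to $\hat\vartheta_j$ is at most that of $T_j+F$, hence at most $n^{-1-c}$. The function $T_j$ is convex and $4n$-smooth, so
$$
\|\nabla T_j(\hat\vartheta_j)-\nabla T_j(\vartheta_j)\|\le\sqrt{8n\cdot n^{-1-c}}\le3N^{-c/2}.
$$
We run the solver $\cO(\log N)$ times on the same sequence, take the coordinatewise median of the vectors $-\nabla T_j(\hat\vartheta_j)$, and project it on $\mathcal G$. A majority of the runs succeed with probability at least $1-N^{-3}$. In that case every new guess has error at most
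$$
E_j/2+4\sqrt{d+1}\,N^{-c/2}.
$$
Starting from $g_j=g_0$, after $\cO(\log N)$ rounds all errors are at most $dN^{-c/2}$. Each sequence is fixed before the solver is called on it.

Writing one sequence takes time $\tO(Nd^4)$. The function $T$ involves $\cO(M+d)$ distinct observations. By grouping equal ones, we compute all the gradients needed for one run in time $\tO(M^2d)=\tO(m^2d^5)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $\varphi(x)=e^{D_0}\sigma(-D_0-x)=1/(e^x+e^{-D_0})$. Its derivatives of order at most $P+1$ are bounded on $[0,1]$, uniformly in $D_0\ge1$. As $D_0\to\infty$, we have $\varphi^{(l)}(0)\to(-1)^l$. For $D_0=1$ we have $\varphi^{(l)}(0)\ne0$, because $\sigma^{(l)}$ is a nonzero integer polynomial in $\sigma$ and $\sigma(-1)$ is transcendental. In both cases of the lemma, $|\varphi^{(l)}(0)|$ is thus bounded below for $l\le P$ by a positive number that depends only on $P$.

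Let $\mathcal V=(i^l)_{0\le i,l\le P}$ be the Vandermonde matrix, which is invertible. By Taylor's formula,
$$
\big(\varphi(\eta ik)\big)_{0\le i,k\le P}=\mathcal V\,\mathrm{diag}\Big(\frac{\varphi^{(l)}(0)\eta^l}{l!}\Big)_{0\le l\le P}\mathcal V^T+\cO(\eta^{P+1}),
$$
with a constant that depends only on $P$. For small $\eta$, the least singular value of this matrix is at least $c_P\eta^P$, for some $c_P>0$. Solving the system then gives each $N_k$ within $\sqrt{P+1}\,\eta_P/c_P$, which is less than $1/2$ for $\eta_P$ small enough.
\end{proof}

\end{document}
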